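# Constant Shifting Values Without the Markov Property: Global Convergence of Greedy Q-Learning in POMDPs with Unbounded Reward Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that sees only part of the state can either search over policies or run Q-learning on its observations. The second option is simpler, but it can converge to the worst policy. We show that this failure can be avoided by CSV-learning, which is greedy one-step Q-learning with a constant learning rate and a constant shift subtracted from the rewards.

Consider any finite partially observable MDP whose reward distributions have an exponential moment and are unbounded below. Gaussian noise of any positive variance qualifies. Suppose that some deterministic memoryless policy earns more than the shift from every hidden state. We prove that, almost surely, the greedy policy changes finitely often and then earns more than the shift forever. This is exact if the learning rate is rescaled when an observation repeats. For the original update it holds up to an error proportional to the learning rate.

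In unichain problems, a shift between the two best average rewards therefore yields a globally optimal deterministic memoryless policy, given the rescaling or a small learning rate. Tying the shift to the smallest Q-value removes the need for prior knowledge, at an arbitrarily small probability of failure. With bounded noise the theorem is false. The results are asymptotic, and exponential time is unavoidable in general.

## Introduction

Reinforcement learning agents rarely observe a Markov state. Sensors are partial, and large state spaces are aggregated. The agent then faces a *partially observable Markov decision process* (POMDP), and a natural goal is the best policy that maps observations to actions.

Two families of methods pursue this goal. Policy search evaluates whole policies and does not need the Markov property. Value-based methods such as Q-learning update one table entry per step, using the value of the next observation as a target. That target averages over hidden states. The table can therefore rank actions wrongly (Singh, Jaakkola, and Jordan 1994), and the greedy policy can oscillate forever (Gordon 1996). Known optimality theorems for one-step Q-learning restrict how hidden states may be merged.

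Yang et al. (2016) proposed CSV-learning for average reward MDPs. It subtracts a *constant shifting value* (CSV) from each reward and always acts greedily. They argued that if the shift lies between the two best average rewards, the policy converges to the optimum although the Q-values diverge. Their analysis concerns ergodic, fully observed MDPs. Their large-scale application, Tetris, uses a representation that is not Markov.

This paper shows that, when rewards have light-tailed noise that is unbounded below, their principle needs neither the Markov property nor ergodicity.

- With any shift that some deterministic memoryless policy beats from every hidden state, the policy almost surely becomes stable and beats the shift (Theorem 1).
- A shift tied to the smallest Q-value reaches the optimal level without knowing it, with probability arbitrarily close to one (Theorem 2).
- Bounded noise does not suffice, however large the bound (Proposition 1).

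Both theorems measure performance by a weighted average reward. It equals the ordinary one after a rescaling of the learning rate $\alpha$ on repeated observations, and is within $O(\alpha)$ of it for the original update. To our knowledge, these are the first global optimality results for one-step Q-learning on observations that put no restriction on how hidden states are merged.

The proof does not use Bellman fixed points. The sum of the Q-values follows the cumulative shifted reward, whatever the hidden dynamics, while the values of non-greedy actions never rise. A policy that beats the shift thus builds a growing lead, and any other policy loses its lead. The main difficulty is to show that a good policy is reached when unvisited observations can hold arbitrarily outdated values.

## Preliminaries and Related Work

A finite POMDP has hidden states $S$, actions $A$ with $|A|\ge2$, a transition function $P$, and an observation $o(s)\in O$ for each hidden state. Random observations are covered by including them in the hidden state. State aggregation, that is, linear approximation with indicator features, is a special case. We write $o_t=o(s_t)$ and $N=|O||A|$.

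Given the past and $(s_t,a_t,s_{t+1})$, the reward $r_t$ has a distribution that depends only on this triple. All reward means lie in $[-\bar r,\bar r]$.

A *policy* is a map $\pi:O\to A$. It induces a Markov chain on $S$, whose recurrent classes we call *closed classes*. Let $\rho(\pi,\Gamma)$ be the average reward in a closed class $\Gamma$, and define

$$\rho^*=\max_\pi\min_\Gamma\rho(\pi,\Gamma).$$

This is the best average reward that a policy guarantees from every hidden state. The POMDP is *unichain* if each policy has a single closed class. In that case $\rho^*$ is simply the optimal average reward of a policy.

Table 1 lists guarantees for value-based learning without a Markov state. The closest is due to Eberhard, Vernade, and Muehlebach (2026). They prove almost sure convergence to an optimal reactive policy under a structural condition called rewire-robustness. The earlier results need no reward noise, and several use discounted or episodic criteria. Our noise assumption, however, can be enforced by the learner.

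**Table 1: Value-based learning without a Markov state**

| Method | Environment | Guarantee |
|---|---|---|
| Q-learning (Singh, Jaakkola, and Jordan 1994) | ergodic POMDP | a fixed point, possibly with a poor policy |
| Monte Carlo action values (Perkins 2002) | episodic POMDP | local optimum |
| Q-learning (Majeed and Hutter 2018) | observation determines optimal Q-values | optimum |
| Optimistic Q-learning (Dong, Van Roy, and Zhou 2022) | general | loss scales with value distortion |
| Finite-window Q-learning (Kara and Yüksel 2023) | stable filter | near-optimum |
| Committed Q-learning (Eberhard et al. 2026) | rewire-robust | best reactive policy |
| CSV-learning (Corollary 1) | any finite POMDP with Assumption 1 | at least $\rho^*$, for a suitable shift and learning rate |

Global guarantees are also possible by testing policies one at a time (de Farias and Megiddo 2006), or by storing separate values for sets of policies (Lu, Schuurmans, and Boutilier 2018). Our question is what a single Q-table achieves.

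Aiming to beat a given level is known as *satisficing* (Simon 1955). With one observation, CSV-learning is the bandit rule analyzed by Tamatsukuri and Takahashi (2019). Hajiabolhassan and Ortner (2025) obtain constant satisficing regret in fully observed MDPs. Sums of Q-values were used for accounting by Koenig and Simmons (1993) and by Wan, Naik, and Sutton (2021). The persistence of a low estimate for an abandoned action is the hot stove effect of Denrell and March (2001).

## Our Methods

This section describes the algorithm and shows that a stable policy must beat the shift.

### CSV-learning on observations

**Assumption 1.** *Every reward distribution is unbounded below and satisfies $Ee^{c|r|}<\infty$ for some $c>0$.*

A learner with bounded rewards can enforce this by adding independent centered Gaussian noise of any positive variance. Doing so changes no average reward.

The learner holds a table $Q_t$ on $O\times A$ and a greedy policy $\pi_t$. Let $V_t(o)=\max_aQ_t(o,a)$. At step $t$ it plays $a_t=\pi_t(o_t)$ and replaces $Q_t(o_t,a_t)$ by

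$$y_t=V_t(o_t)+\alpha_t\big(x_t+V_t(o_{t+1})-V_t(o_t)\big),\qquad x_t=r_t-\rho_t. \tag{1}$$

Here $\rho_t$ is the shift. The learning rate is $\alpha_t=\alpha\in(0,1)$ if $o_{t+1}\ne o_t$, and $\alpha_t=\beta>0$ if $o_{t+1}=o_t$. The update of Yang et al. has $\beta=\alpha$ and $\rho_t=\hat\rho$. We call the choice $\beta=\alpha/(1-\alpha)$ *balanced*.

**Definition 1 (Rivals and switches).** *The rivals at $o$ are the actions other than $\pi_t(o)$. The floor $F_t(o)$ is their largest value. Step $t$ is a switch if $y_t<F_t(o_t)$.*

**Algorithm 1: CSV-learning on observations**

1. Choose any table $Q$ and a greedy policy $\pi$.
2. Observe $o$, play $\pi(o)$, and observe $r$ and $o'$.
3. Update $Q(o,\pi(o))$ by Eq. 1.
4. If the step is a switch, set $\pi(o)$ to the best rival, breaking ties by a fixed order.
5. Return to line 2.

Let $\mathcal F_t$ be the history before step $t$, including the hidden states up to $s_t$. A shift is *admissible* if it is adapted to $\mathcal F_t$, stays in a fixed compact interval, and changes only immediately after switches. All shifts below are admissible.

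**Definition 2 (Weighted gain).** *Let $w_t=1$ if $o_{t+1}\ne o_t$, and $w_t=\beta(1-\alpha)/\alpha$ otherwise. With expectations taken in the stationary chain of $\pi$ on $\Gamma$,*

$$g(\pi,\Gamma)=\frac{E[w_tr_t]}{E[w_t]},\qquad g^*=\max_\pi\min_\Gamma g(\pi,\Gamma).$$

We have $g=\rho$ for the balanced rate, and also whenever observations never repeat. For $\beta=\alpha$, let $q$ be the stationary probability of a repeat. Then

$$|g-\rho|=\frac{\alpha\,|\mathrm{Cov}(1\{o_{t+1}=o_t\},r_t)|}{1-\alpha q}\le\frac{2\alpha\bar r\,q(1-q)}{1-\alpha q}\le2\alpha\bar r. \tag{2}$$

Let $M_t=\sum_oV_t(o)-\alpha V_t(o_t)$, and let $L_t$ be the sum of all rival values.

**Lemma 1.** *Rival values change only at a switch, which replaces one of them by a smaller number. In particular, $\min Q_t$ is nonincreasing and changes only at switches. With $\ell_t=L_t-L_{t+1}\ge0$,*

$$M_{t+1}-M_t=\alpha w_tx_t+c_t\ell_t,\qquad c_t\in\{1,1-\alpha\}. \tag{3}$$

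*Consequently, for all $T$,*

$$\alpha\sum_{t<T}w_t(\rho_t-r_t)\le N(\max Q_0-\min Q_T). \tag{4}$$

*Proof.* A switch replaces the rival value $F_t(o_t)$ by $y_t$. Hence $\ell_t=(F_t(o_t)-y_t)^+$ and $V_{t+1}(o_t)=y_t+\ell_t$.

If $o_{t+1}\ne o_t$, the term $\alpha(V_t(o_{t+1})-V_t(o_t))$ in Eq. 1 cancels the change in the last term of $M_t$. This leaves $\alpha x_t+\ell_t$. If $o_{t+1}=o_t$, the change is $(1-\alpha)(\beta x_t+\ell_t)$. This proves Eq. 3.

Summing gives $\alpha\sum_{t<T}w_tx_t\ge(M_T+L_T)-(M_0+L_0)$. Since $M_t+L_t$ is a nonnegative combination of entries with total weight $N-\alpha$, Eq. 4 follows. □

The *frozen process* of a policy applies Eq. 1 to that policy's entries, with a constant shift and without ever switching. The algorithm agrees with it until the next switch.

**Lemma 2.** *Almost surely on the event that there are finitely many switches, the hidden chain enters a closed class $\Gamma$ of the final policy $\pi_\infty$, and $g(\pi_\infty,\Gamma)$ exceeds the final shift.*

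*Proof.* Fix $t$ and run the frozen process from time $t$. It enters some closed class $\Gamma$. Suppose that $g(\pi_t,\Gamma)\le\rho_t$. By Eq. 3, the values of $M$ at successive visits to one state of $\Gamma$ form a random walk with nondegenerate integrable steps of nonpositive mean. Thus $\liminf M=-\infty$ almost surely.

Without a switch, every $V(o)$ stays at least $F_t(o)$, so $M$ is bounded below. A further switch therefore occurs. Taking a union over $t$ completes the proof. □

### CSV-learning without prior knowledge

When no estimate of $\rho^*$ is available, we start from $Q_0=0$ and use

$$\rho_t=\max\{\bar r+\eta\min Q_t,\;-\bar r-1\}, \tag{5}$$

where $\eta>0$. This is a scaled and clipped version of the reference value in RVI Q-learning (Abounadi, Bertsekas, and Borkar 2001). By Lemma 1, the shift is admissible and nonincreasing.

## Convergence Analysis

We must show that the table stays bounded below and that switching stops. We first study the frozen process. We then bound the time spent at low values, uniformly over initial tables. Finally, we remove the actions that differ from an optimal policy one at a time.

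For this last step, we allow each observation to have its own nonempty subset of $A$ as its action set. An observation is *free* if it has at least two actions, and *fixed* otherwise. A fixed observation has floor $-\infty$.

Constants $c,C>0$ depend only on the POMDP, the learning rates and the interval containing the shifts. Constants $K$ may also depend on a small parameter $\lambda>0$. None depends on the initial table, the initial state, the action sets or the shift rule. Adding a number to every entry commutes with Eq. 1, so we may place zero at any level.

Put $\kappa=\min(\alpha,1-\alpha)$. A *tour* of a closed class is a path that visits all its states. For each policy and starting state, fix a path of positive probability that enters a closed class and then makes $2|S|$ consecutive tours. By finiteness, these *reference paths* can be given a common length $n$ and probability at least $p_0>0$.

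### The frozen process

**Lemma 3.** *Run the frozen process of $\pi$ with shift $\rho$ inside a closed class $\Gamma$. Let $R$ be the set of observations of $\Gamma$, and let $\mathrm{sp}_t=\max_RV_t-\min_RV_t$.*

*(a) If $g(\pi,\Gamma)>\rho$, then $\min_RV_t\to\infty$ almost surely.*

*(b) Let $\lambda$ be sufficiently small, $\mathrm{sp}_0\le1/\lambda$, $o^\dagger\in R$ and $b\le V_0(o^\dagger)$. Let $\tau_b$ be the first time at which $V_t(o^\dagger)<b$. Then, whatever the sign of $g-\rho$,*

$$E\sum_{t<\tau_b}e^{-\lambda V_t(o_t)}\,1\{\mathrm{sp}_t\le1/\lambda\}\le Ke^{-\lambda b}.$$

*Proof.* Define

$$Y_t=\frac{\sum_{o\in R}V_t(o)-\alpha V_t(o_t)}{|R|-\alpha}.$$

This is a convex combination of the values on $R$. By Eq. 3, its increment is $\alpha w_tx_t/(|R|-\alpha)$.

*Step 1: the span contracts.* First set all inputs $x_t$ to zero, and normalize the initial values to have minimum 0 and maximum 1. The values then stay in $[0,1]$.

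The set $U_j=\{o\in R:V_j(o)\ge\kappa^j\}$ is nonempty and nondecreasing in $j$. It gains $o_j$ whenever $o_j\notin U_j$ and $o_{j+1}\in U_j$. So it grows during any two consecutive tours, unless it already equals $R$. Along a reference path, the span is therefore multiplied by at most $1-\kappa^n$.

Restore the inputs. Let $X$ be the sum of $|x_j|$ over the $n$ steps starting at $t$, and let $\mathcal P$ be the event that these steps follow the reference path. By linearity,

$$\mathrm{sp}_{t+n}\le(1-\kappa^n1_{\mathcal P})\,\mathrm{sp}_t+CX,\qquad |Y_{t+n}-Y_t|\le CX.$$

Choose $\theta>0$ so that $E[e^{2C\theta X}\mid\text{path}]\le1+p_0/2$ for every path. For $0\le\lambda\le\theta$, put $J_t=\exp(-\lambda Y_t+\theta\,\mathrm{sp}_t)$. Then

$$E[J_{t+n}\mid\mathcal F_t]\le(1+p_0/2)\big(1-p_0+p_0e^{-\theta\kappa^n\mathrm{sp}_t}\big)J_t.$$

Separating the cases in which the last exponential is below or above $1/4$ gives

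$$E[J_{t+n}\mid\mathcal F_t]\le(1-p_0/4)J_t+Ce^{-\lambda Y_t}. \tag{6}$$

With $\lambda=0$, this shows that $\sup_tEe^{\theta\,\mathrm{sp}_t}<\infty$. Hence $\mathrm{sp}_t/t\to0$ almost surely, by Borel–Cantelli. If $g>\rho$, the ergodic theorem gives $Y_t/t$ a positive limit. This proves (a).

*Step 2: the mean is a walk with constant drift.* For (b), take $b=0$. The Poisson equation on $\Gamma$ gives a function $h$ with $|h|\le C$ such that $\tilde Y_t=Y_t+h(s_t)$ has increments $D+\zeta_t$. Here $D$ is constant and $E[\zeta_t\mid\mathcal F_t]=0$.

By Assumption 1, $\zeta_t$ has a uniformly bounded conditional exponential moment, and its conditional variance is at least $c$. So there are $0<c_1\le C_1$ such that, for all small $z>0$,

$$e^{c_1z^2}\le E[e^{-z\zeta_t}\mid\mathcal F_t]\le e^{C_1z^2}. \tag{7}$$

At each time counted in (b), we have $Y_t\ge-1/\lambda$ and $e^{-\lambda V_t(o_t)}\le e^{1-\lambda Y_t}$.

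Suppose first that $D>c_1\lambda/2$, and take $z=c_1\lambda/(4C_1)$. By Eq. 7, $Ee^{-z\tilde Y_t}$ is multiplied by at most $e^{-zc_1\lambda/4}$ at each step. Every counted term is at most $e^{2-zY_t}$, so (b) follows.

*Step 3: small or negative drift.* Suppose now that $D\le c_1\lambda/2$. Let $\sigma$ be the first multiple of $n$ at which $V(o^\dagger)<0$, capped at $Tn$ for an integer $T\ge1$. Put $G=E\sum_{t<\sigma}e^{-\lambda Y_t}$, which is finite.

By Eq. 7, the conditional mean of $e^{-\lambda\tilde Y_t}$ grows by a factor of at least $e^{c_1\lambda^2/2}$ per step. Summing up to $\sigma$ gives

$$G\le K\,Ee^{-\lambda Y_\sigma}.$$

At times $jn<\sigma$ we have $Y_{jn}\ge-\mathrm{sp}_{jn}$. Let $X_j$ be the variable $X$ for the block starting at $jn$. For any $B>0$, the event $Y_\sigma<-B$ forces $\mathrm{sp}_{jn}+CX_j>B$ in the last block. Therefore

$$e^{-\lambda Y_\sigma}\le e^{\lambda B}+e^{-\theta B}\sum_{jn<\sigma}J_{jn}\,e^{2C\theta X_j}.$$

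Summing Eq. 6 gives $E\sum_{jn<\sigma}J_{jn}\le C(J_0+G)$, and $J_0\le e^{1+\theta/\lambda}$. Hence

$$G\le Ke^{\lambda B}+Ke^{-\theta B}(1+G).$$

Choose $B$ so that $Ke^{-\theta B}\le1/2$, and let $T\to\infty$. Since $\sigma\ge\min(\tau_b,Tn)$, this proves (b). □

### Time spent at low values

We return to the algorithm with switches. Define

$$u_t=e^{-\lambda V_t(o_t)},\qquad d_t=(\sqrt{u_{t+1}}-\sqrt{u_t})^2,$$

$$\Psi_t=(1-\alpha)\sum_{o,a}e^{-\lambda Q_t(o,a)}+\alpha\sum_{o\ne o_t}e^{-\lambda V_t(o)}.$$

The potential $\Psi_t$ is large when some entry is low. Moving between observations with different values reduces it.

**Lemma 4.** *With $\gamma=\max\{\beta,\alpha/(1-\alpha)\}$, every step satisfies*

$$\Psi_{t+1}-\Psi_t+\tfrac\kappa2d_t\le2u_t\big(e^{\lambda\gamma|x_t|}-1\big).$$

*Proof.* We use the refined Young inequality (Kittaneh and Manasrah 2010),

$$a^{1-\alpha}b^\alpha\le(1-\alpha)a+\alpha b-\kappa(\sqrt a-\sqrt b)^2\qquad(a,b>0).$$

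For $\alpha\le1/2$, this is the weighted AM–GM inequality for $a$ and $\sqrt{ab}$. The other case is symmetric.

Suppose that $o_{t+1}\ne o_t$, and put $\tilde u=u_te^{-\lambda\alpha x_t/(1-\alpha)}$. Then $e^{-\lambda y_t}=\tilde u^{1-\alpha}u_{t+1}^\alpha$. Since $V_{t+1}(o_t)\ge y_t$,

$$\begin{aligned}\Psi_{t+1}-\Psi_t&\le e^{-\lambda y_t}-(1-\alpha)u_t-\alpha u_{t+1}\\&\le(1-\alpha)(\tilde u-u_t)-\kappa(\sqrt{\tilde u}-\sqrt{u_{t+1}})^2.\end{aligned}$$

Also $d_t\le2(\sqrt{\tilde u}-\sqrt{u_{t+1}})^2+2|\tilde u-u_t|$.

Suppose instead that $o_{t+1}=o_t$, and put $\tilde u=u_te^{-\lambda\beta x_t}$. Then $\Psi_{t+1}-\Psi_t=(1-\alpha)(\tilde u-u_t)$. The number $u_{t+1}$ lies between $u_t$ and $\tilde u$, so $d_t\le|\tilde u-u_t|$.

In both cases the left side of the claim is at most $2|\tilde u-u_t|$. □

Let $\mathcal G_t$ be $\mathcal F_t$ together with $s_{t+1}$, and let $\mu_t=E[y_t\mid\mathcal G_t]$. Assumption 1 gives two tail bounds for every $B>0$. First, for small $\lambda$, Markov's inequality with exponent $2\lambda$ gives

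$$e^{-\lambda b}\Pr(y_t<b\mid\mathcal G_t)\le Ce^{-\lambda B}e^{-\lambda\mu_t}\qquad\text{if }\mu_t>b+B. \tag{8}$$

Second, since the rewards are unbounded below, there are $B'<\infty$ and $q_B>0$ such that

$$\Pr(\mu_t-B'\le y_t<\mu_t-B\mid\mathcal G_t)\ge q_B. \tag{9}$$

The next lemma is the central estimate. It puts no upper bound on the initial entries.

**Lemma 5.** *There are $\lambda>0$ and $K$ with the following property. Let $Q_0\ge0$. Mark at least one entry at each free observation, and none elsewhere. Let $\tau$ be the first time at which either a marked entry is negative, or $s_t$ lies in a closed class of $\pi_t$ whose observations are all fixed. With $b_t=\max(F_t(o_t),0)$,*

$$E\sup_{t\le\tau}\Psi_t\le K,\qquad E\sum_{t<\tau}e^{-\lambda\mu_t}\le K,\qquad E\sum_{t<\tau}e^{-\lambda b_t}1\{\text{switch at }t\}\le K.$$

*Proof.* Fix $T$ and let $\sigma=\min(\tau,T)$. Before $\tau$, every free observation satisfies $V_t(o)\ge\max(F_t(o),0)$.

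Call a time $t$ *calm* if $s_t$ lies in a closed class of $\pi_t$, and the span of $V_t$ on the observations of that class is at most $1/\lambda$. Define

$$W=E\sum_{t<\sigma}u_t,\qquad W_{\rm calm}=E\sum_{t<\sigma}u_t1\{t\text{ calm}\},\qquad W_{\rm sw}=E\sum_{t<\sigma}e^{-\lambda b_t}1\{\text{switch at }t\}.$$

We have $\Psi_0\le N$ and $u_t\le\Psi_t/(1-\alpha)$. For small $\lambda$, Lemma 4 therefore shows that these quantities are finite and that

$$E\max_{t\le\sigma}\Psi_t+Eu_\sigma+E\sum_{t<\sigma}d_t\le C(1+\lambda W). \tag{10}$$

Since $e^{-\lambda\mu_t}\le C(u_t+u_{t+1})$, it follows that

$$E\sum_{t<\sigma}e^{-\lambda\mu_t}\le C(1+W). \tag{11}$$

*Step 1: reduction to calm times and switches.* Fix $t<\sigma$. With conditional probability at least $c$, the hidden chain follows the reference path of $(\pi_t,s_t)$ until that path ends or a switch occurs. On this event, consider the first $j\in\{0,\dots,n\}$ at which one of the following holds, checked in this order.

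1. $|\log(u_{t+j}/u_t)|>1/2$. Then $\sum_{i<j}d_{t+i}\ge cu_t$, by Cauchy–Schwarz.
2. $t+j=\sigma$. Then $u_\sigma\ge cu_t$.
3. Step $t+j$ is a switch. Then $e^{-\lambda b_{t+j}}\ge u_{t+j}\ge cu_t$.

If there is no such $j$, let $t'\ge t$ be the time at which the path enters its closed class. Each observation of the class is then visited, and at its first visit it still has the value it had at time $t'$. All these values are within $1/(2\lambda)$ of $V_t(o_t)$. Hence $t'$ is calm, and $u_{t'}\ge cu_t$.

Take expectations and sum over $t$. Each term on the right is used at most $n+1$ times, so

$$W\le C\Big(E\sum_{t<\sigma}d_t+Eu_\sigma+W_{\rm sw}+W_{\rm calm}\Big).$$

The constants here and in Eq. 10 do not depend on $\lambda$. We now fix $\lambda$ small enough for the earlier estimates, and small enough to absorb the term $\lambda W$. This gives

$$W\le C(1+W_{\rm sw}+W_{\rm calm}). \tag{12}$$

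*Step 2: calm times.* Divide time into periods, each ending with a switch. The policy, the floors and the shift are constant within a period.

Consider a period's first calm time before $\sigma$, if it has one. The closed class at that time has a free observation. Let $b$ be the largest value of $\max(F(o),0)$ over its free observations, attained at $o^\dagger$. For the rest of the period before $\sigma$, the algorithm agrees with the frozen process, and $V(o^\dagger)\ge b$. By Lemma 3(b), the period contributes at most $Ke^{-\lambda b}$ to $W_{\rm calm}$ in conditional expectation.

All these periods except at most one end with a switch at a step $t<\sigma$. That switch occurs at a free observation of the class, so $e^{-\lambda b}\le e^{-\lambda b_t}$. For the remaining period, $e^{-\lambda b}\le1$. Hence $W_{\rm calm}\le K(1+W_{\rm sw})$, and Eq. 12 becomes

$$W\le K(1+W_{\rm sw}). \tag{13}$$

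*Step 3: switches.* Fix $B>0$. Call a step $t<\sigma$ at a free observation *far* if $\mu_t>b_t+B$, and *near* otherwise. A switch implies $y_t<b_t$. By Eqs. 8 and 11, far steps contribute at most $Ce^{-\lambda B}(1+W)$ to $W_{\rm sw}$.

Call a near step *deep* if $y_t<b_t-1$. By Eq. 9, a near step is deep with conditional probability at least $q_{B+1}$. There are two kinds of deep steps.

- If $F_t(o_t)\ge0$, the step reduces the number of rival values that are at least $\lfloor b_t\rfloor$. For each integer level, this number is at most $N$ and never increases.
- If $F_t(o_t)<0$, the played entry must be marked, and it becomes negative. This happens at most once before $\sigma$.

The sum of $e^{-\lambda b_t}$ over deep steps is thus at most $1+N/(1-e^{-\lambda})$. Therefore

$$W_{\rm sw}\le K/q_{B+1}+Ce^{-\lambda B}(1+W).$$

For large $B$, this inequality and Eq. 13 bound $W$ and $W_{\rm sw}$ independently of $T$. Let $T\to\infty$ and use Eqs. 10 and 11. □

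### Removing wrong actions

From now on $\lambda$ is the constant of Lemma 5.

**Lemma 6.** *For each $\epsilon>0$ there are $H,p>0$ with the following property. If $Q_0\ge0$ and the shift never exceeds $g^*-\epsilon$, then with probability at least $p$ all entries stay at least $-H$ forever.*

*Proof.* Fix a policy $\pi^*$ attaining $g^*$, and call $(o,a)$ *wrong* if $a\ne\pi^*(o)$. We prove the claim for all action sets that contain the actions of $\pi^*$. The proof is by induction on the number $k$ of wrong pairs, with constants $H_k$ and $p_k$.

Mark the wrong pairs and apply Lemma 5. Since $\Psi_t\ge(1-\alpha)e^{-\lambda\min Q_t}$, there is a constant $H'$ such that

$$\Pr(\min Q_t<-H'\text{ for some }t\le\tau)\le1/8.$$

Call a step $t<\tau$ *exposed* if it plays a wrong pair and $\mu_t\le B$. By Eq. 8 with $b=0$, the probability that some unexposed step before $\tau$ makes a wrong entry negative is at most $CKe^{-\lambda B}$. Choose $B$ to make this at most $1/8$.

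Outside these two exceptional events, one of the following occurs. So at least one of them has probability at least $1/4$.

**(A)** All entries stay at least $-H'$ forever.

**(B)** The time $\tau$ is finite, $s_\tau$ lies in a closed class with only fixed observations, and all entries are at least $-H'$ up to time $\tau$.

**(C)** There is a first exposed step $\nu$, and all entries are at least $-H'$ up to time $\nu$.

Event (A) is the desired conclusion.

On (B), the class is a closed class of $\pi^*$, and no further switch occurs. The frozen process is increasing in its initial values and decreasing in the shift. Compare it with the process that starts from the constant $-H'$ and uses the shift $g^*-\epsilon$. By Lemma 3(a), that process is almost surely bounded below. There are finitely many classes and starting states, so a single lower bound holds with conditional probability at least $1/2$.

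Event (C) is impossible for $k=0$, which settles the base case. For $k\ge1$, this event is determined before the reward at step $\nu$ is drawn, and on it $-H'-C\le\mu_\nu\le B$. By Eq. 9, there is a constant $H''$ such that, with conditional probability bounded away from zero,

$$-H''\le y_\nu<-H'-H_{k-1}.$$

When this happens, delete the played pair. The reduced problem has $k-1$ wrong pairs, and all its entries are at least $-H'$.

Run the reduced problem with the same randomness and shifts until one of its entries falls below $-H'-H_{k-1}$, and keep its shift constant afterwards. Until that time the deleted pair is never greedy, so the two processes agree. In particular, the shift of the reduced problem is admissible. By induction, with conditional probability at least $p_{k-1}$ that time never comes.

Take $H_k$ to be the largest depth, and $p_k$ the smallest probability, obtained in the three cases. □

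We now return to the full action set, where every observation is free.

**Lemma 7.** *Let $Z=\min Q_0-\inf_t\min Q_t$.*

*(a) Almost surely on $\{Z<\infty\}$, there are finitely many switches.*

*(b) If $z\le\min Q_0$ and $\tau$ is the first time at which $\min Q_t<z$, then $E[e^{\lambda(z-\min Q_\tau)};\tau<\infty]\le K$.*

*(c) If the shift never exceeds $g^*-\epsilon$, then $Ee^{c_\epsilon Z}\le C_\epsilon$ for some $c_\epsilon,C_\epsilon>0$, uniformly over initial conditions and shift rules.*

*Proof.* Place zero at level $z$ and mark every entry. The first bound of Lemma 5 gives (b).

Floors never exceed $\max Q_0$, so the weights $e^{-\lambda b_t}$ are bounded away from zero. The third bound of Lemma 5 then shows that there are almost surely finitely many switches on $\{\tau=\infty\}$. Letting $z\to-\infty$ along the integers gives (a).

For (c), put $T_0=0$, and let $T_{i+1}$ be the first time at which $\min Q_t<\min Q_{T_i}-H$. By Lemma 6, $T_{i+1}$ is infinite with conditional probability at least $p$. When it is finite, write $Z_i=\min Q_{T_i}-\min Q_{T_{i+1}}$. For $0<a<\lambda$, part (b) and Hölder's inequality give

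$$E[e^{aZ_i};T_{i+1}<\infty\mid\mathcal F_{T_i}]\le e^{aH}K^{a/\lambda}(1-p)^{1-a/\lambda}.$$

For small $a$, the right side is a number $q<1$. After the last finite $T_i$, the minimum falls by at most $H$. Hence $Ee^{aZ}\le e^{aH}/(1-q)$. □

### Main results

**Theorem 1.** *Consider a finite POMDP satisfying Assumption 1, any $\alpha\in(0,1)$ and $\beta>0$, and any initial table and state. Run Algorithm 1 with a constant shift $\hat\rho<g^*$.*

*Almost surely, there are finitely many switches, and the hidden chain enters a closed class $\Gamma$ of the final policy with $g(\pi_\infty,\Gamma)>\hat\rho$.*

*For the balanced rate, $g^*=\rho^*$, the long-run average reward almost surely exceeds $\hat\rho$, and*

$$E\sup_T\sum_{t<T}(\hat\rho-r_t)<\infty.$$

*Proof.* Lemma 7(c) gives $EZ<\infty$. Lemmas 7(a) and 2 give the claims about the final policy. For the balanced rate $w_t=1$, so the remaining claims follow from the ergodic theorem and Eq. 4. □

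In a unichain POMDP the threshold is sharp. If $\hat\rho\ge g^*$, Lemma 2 shows that the policy almost surely never becomes stable.

**Corollary 1.** *Under Assumption 1, let $\rho^-$ be the largest number $\rho(\pi,\Gamma)$ below $\rho^*$, or $-\infty$ if there is none. Suppose that $\rho^-<\hat\rho<\rho^*$. Use either the balanced rate, or the original rate $\beta=\alpha$ with*

$$2\alpha\bar r<\min(\rho^*-\hat\rho,\;\hat\rho-\rho^-).$$

*Then, almost surely, the policy becomes stable and the long-run average reward is at least $\rho^*$. In a unichain POMDP the final policy is optimal.*

*Proof.* By Eq. 2, $g^*>\hat\rho$, and every class with $g(\pi,\Gamma)>\hat\rho$ has $\rho(\pi,\Gamma)>\rho^-$. Apply Theorem 1. □

**Theorem 2.** *Under Assumption 1, run Algorithm 1 from $Q_0=0$ with the shift of Eq. 5. For every $\eta>0$, there are almost surely finitely many switches. For each $\epsilon\in(0,1)$ there are $c_\epsilon,C_\epsilon>0$, independent of $\eta$ and of the initial state, such that the final shift satisfies*

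$$\Pr(\rho_\infty<g^*-\epsilon)\le C_\epsilon e^{-c_\epsilon/\eta}. \tag{14}$$

*Moreover, the final closed class satisfies $g(\pi_\infty,\Gamma)\ge g^*$ with probability at least $1-Ce^{-c/\eta}$.*

*Proof.* Let $z=-(\bar r-g^*+\epsilon/2)/\eta$, and let $\tau$ be the first time at which $\min Q_t<z$. If $\tau=\infty$, the table is bounded below.

If $\tau<\infty$, the shift is at most $g^*-\epsilon/2$ from time $\tau$ on. By Lemma 7(b), the overshoot below $z$ has an exponential moment bounded independently of $\eta$. By Lemma 7(c), so does the subsequent fall of the minimum. The table is thus almost surely bounded below in both cases, and Lemma 7(a) applies.

The event in Eq. 14 requires the overshoot and the subsequent fall to sum to more than $\epsilon/(2\eta)$. Markov's inequality gives Eq. 14.

Finally, choose $\epsilon$ so small that no weighted gain lies in $(g^*-\epsilon,g^*)$, and apply Lemma 2. □

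**Corollary 2.** *Under Assumption 1, use the balanced rate and Eq. 5 in phases $j=1,2,\dots$. Phase $j$ starts with a zero table, uses $\eta=1/j$, and lasts $j^2$ steps. The environment is not reset. Then $\liminf_T\frac1T\sum_{t<T}r_t\ge\rho^*$ almost surely.*

*Proof.* Fix $\epsilon\in(0,1)$. By Eq. 14 and Borel–Cantelli, the shift stays at least $\rho^*-\epsilon$ in all but finitely many phases. In such a phase $\min Q\ge-Cj$. By Eq. 4, its first $T'$ steps earn at least $(\rho^*-\epsilon)T'-Cj$, for every $T'$. These losses sum to $o(T)$. Let $\epsilon\to0$ along a sequence. □

Theorem 1 does not require every observation to be visited, so it also covers learning what to remember. Following Peshkin, Meuleau, and Kaelbling (1999), give the agent a register with $m$ values. The register is part of the observation, and its next value is part of the action.

**Corollary 3.** *Suppose that Assumption 1 holds and that some action resets the hidden state to a fixed distribution. Let $v_k$ be the largest expected reward in $k$ steps from that distribution, over all strategies that use the history of observations and actions. For each $\hat\rho<\limsup_kv_k/k$ and all sufficiently large $m$, balanced CSV-learning with the register almost surely becomes stable with average reward above $\hat\rho$.*

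*Proof.* Choose $k$ with $(v_k-\bar r)/(k+1)>\hat\rho$. A large register can store the observations since the last reset. Some policy on the enlarged observations then follows an optimal deterministic $k$-step strategy, and resets both the state and the register when $k$ steps have passed or the register is invalid. This policy has a single closed class, whose average reward exceeds $\hat\rho$. Apply Theorem 1. □

## Examples

The following examples show how the results differ from fixed point theory and where they stop.

### A delayed reward

Two observations, 1 and 2, alternate. At observation 1, action $a^0$ has mean reward 0 and action $a^+$ has mean reward $-G$. The hidden state at observation 2 records which action was taken. There, either action has mean reward 0 after $a^0$, and $G+4$ after $a^+$. The two possible average rewards of a policy are 0 and 2.

Both actions at observation 1 lead to the same observation. So any fixed point of the expected one-step update, under a behavior that plays both, satisfies $Q(1,a^+)=Q(1,a^0)-G$. Its greedy policy is the worst one.

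With Gaussian noise and $\hat\rho=1$, Theorem 1 shows that CSV-learning almost surely ends with the best one. Bounded noise is not enough.

**Proposition 1.** *Fix $\alpha\in(0,1)$ and $b<\infty$, and suppose that rewards differ from their means by at most $b$. Run Algorithm 1 on this example with $Q_0=0$ and $\hat\rho=1$. For all sufficiently large $G$, the upper limit of the average reward is almost surely $O(1/G)$, and in particular below $\hat\rho$.*

*Proof.* Put $c=b+3$. This bounds $|x_t|$ apart from the terms $\pm G$. Write $v_i=V(i)$ and $\delta=|v_2-v_1|$. A step at observation 2 leaves $v_2$ between its old value and $y_t$, so it increases $\delta$ by at most $\alpha|x_t|$.

Consider a two-step cycle that plays $a^0$ and has no switch at observation 1. It replaces $\delta$ by at most $(1-\alpha)\delta+2\alpha c$, and lowers $\min(v_1,v_2)$ by at most $2c$.

Call the table *ready* if $a^+$ is greedy at observation 1 and, with $q=Q(1,a^+)$,

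$$Q(1,a^0)\ge q-4c,\qquad|v_2-q|\le8c.$$

Suppose that a cycle plays $a^0$, starts with $\delta\le3c$, and has a switch at observation 1. The played entry moves by at most $4c$, so the table is ready at the end of the cycle.

From a ready table, playing $a^+$ lowers its entry to at most $q-\alpha(G-9c)$. For large $G$ this is a switch, and the cycle ends with $\min(v_1,v_2)\ge q-8c$ and $\delta\le2G$. There is then no switch at observation 1 during the next $k=\lfloor(\alpha G-17c)/(2c)\rfloor$ cycles. After them, $\delta\le2c+2G(1-\alpha)^k\le3c$ for large $G$, and this bound persists until the next switch at observation 1.

The zero table is either ready or has $a^0$ greedy with $\delta=0$. By induction, every play of $a^+$ is followed by at least $k$ plays of $a^0$. The upper limit of the average reward is therefore at most $2/(k+1)$. □

### Time and general features

No learner can be fast on all POMDPs (compare Krishnamurthy, Agarwal, and Langford 2016). Let the observations occur in a fixed cycle, and let the mean reward be zero unless all actions in the cycle match a uniformly random secret string. Any learner misses the string during its first $\lfloor|A|^{|O|}/2\rfloor$ cycles with probability at least $1/2$. Finding the best memoryless policy is also NP-hard (Littman 1994).

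Theorem 1 does not extend to arbitrary linear features. Take one state and two actions, with Gaussian rewards of means 0 and 1 and features $(1,0)$ and $(2,1)$. Use $\hat\rho=1/2$ and initial weights $(-1,0)$. While the first action is played, the first weight performs a random walk with negative drift. With positive probability it stays negative forever, and the better action is never tried.

## Conclusion

We proved that greedy Q-learning with an attainable constant shift becomes stable above that shift in every finite POMDP whose rewards have an exponential moment and are unbounded below. The guarantee concerns the true average reward for the balanced learning rate, and a weighted average within $O(\alpha)$ of it for the original update. A shift tied to the smallest Q-value removes the need to know the optimal level.

Our constants are not explicit, and the comparison is with deterministic policies. It remains open which POMDPs allow polynomial stabilization time, and which overlapping features preserve the guarantee.
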